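# Randomized coherent risk measures for non-integrable heavy-tailed random variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

By a theorem of Delbaen, no coherent risk measure is finite on all heavy-tailed losses. The obstruction disappears if the capital may be random, as it is whenever it is simulated or estimated: the empirical Tail-Value-at-Risk is finite and exactly sub-additive. We prove that sampling is the only solution of this kind. On a standard atomless probability space, every randomized coherent risk measure that is almost surely finite for all losses having a moment of some positive order is a supremum of weighted averages of countably many scenarios. If it is law-invariant then, in distribution, the scenarios are i.i.d. and independent of the set of weights, and we determine exactly which sets of weights occur. The classification gives sharp lower bounds on the variance of a law-invariant rule, in terms of the tail of the capital it assigns to a loss with tail index larger than 1. Among such rules converging to the Tail-Value-at-Risk of a fixed level, the empirical one is asymptotically optimal for this trade-off, even against rules that know the distribution of the loss.

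**Keywords:** Coherent risk measure; heavy-tailed distribution; infinite mean; randomization; representation theorem.

## 1 Introduction

Loss models with an infinite mean occur in operational risk and in insurance (see Nešlehová *et al.* [16]). They conflict with the principle that merging risks should not increase the required capital. For independent Pareto losses with infinite mean, diversification even increases the loss in the stochastic order (Chen *et al.* [5]). This paper describes the capital rules, random or not, that remain finite and coherent in such models.

**Background on risk measures** Losses are random variables on a standard atomless probability space $(\Omega,\mathcal A,\mathbb P)$. The quantile function of $X$ is denoted by $Q_X$, and $X\le_{st}Y$ means $Q_X\le Q_Y$. A risk measure is a monotone, translation-invariant and positively homogeneous functional. It is coherent if it is also sub-additive (Artzner *et al.* [2]). The basic example is
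$$\mathrm{TVaR}_\beta(X)=\frac1{1-\beta}\int_\beta^1Q_X(u)\,du,\qquad \beta\in(0,1),$$
which is the building block of Kusuoka's representation [14] of law-invariant coherent risk measures.

A loss is heavy-tailed with tail index $\gamma>0$ if $x\mapsto\mathbb P(X>x)$ is regularly varying with index $-1/\gamma$. The losses whose absolute value is dominated by a heavy-tailed one form the vector space
$$\mathcal X^{(HT)}:=\bigcup_{p>0}L^p.$$
We call *domain* a vector space $\mathcal X$ that contains the constants and such that $|X|\le_{st}|Y|$ and $Y\in\mathcal X$ imply $X\in\mathcal X$. Delbaen [6] proved that a domain carrying a real-valued coherent risk measure is included in $L^1$.

**Motivation and contribution** Gardes [9] takes as an ideal a coherent risk measure that is finite for all heavy-tailed distributions, and constructs a compromise. His measure is always finite. For tail indices below a prescribed threshold it is tail-equivalent to a coherent measure, and it is sub-additive in the limit under a condition on the joint tail.

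Here sub-additivity is kept exactly, for all tail indices and all dependence structures, and the capital is allowed to be random. This is a mild concession, since a capital computed from data or by simulation is random anyway. The existence of a solution is then obvious, because the empirical Tail-Value-at-Risk is one. The question is whether anything better is available. A rule could use the exact distribution of the loss, stratify, sample the tail preferentially or adapt its sample size.

Our main result is that coherence and finiteness leave no such freedom. Every solution is built on countably many scenarios (Theorem 1). In distribution, the law-invariant solutions are exactly the i.i.d. sampling rules with rapidly decreasing weights (Theorem 2). We deduce how noisy a law-invariant solution must be (Theorem 3) and an optimality property of the empirical Tail-Value-at-Risk (Theorem 4). We also determine what a non-random measure gains when sub-additivity is relaxed by a constant factor (Proposition 1).

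The closest results known to us are linear. Kwapień [15] and Kalton [12] represent the continuous linear operators on $L^p$, $0\le p<1$, as series of weighted composition operators. Exchangeable random measures have their atoms at i.i.d. locations (see Kallenberg [11]), and our use of random permutations comes from that theory. A sub-additive functional involves uncountably many measures, and the main step below is to find one countable set that carries all of them uniformly. Aichele *et al.* [1] and Kania [13] study coherent functions of a given finite sample. In the present paper the existence of a sample is a conclusion.

Section 2 contains the classification. Section 3 examines the role of the tail index and Section 4 the attainable accuracy. Proofs are in Section 5.

## 2 Coherent risk measures for heavy-tailed distributions

We first settle the non-random case. The set of nonnegative elements of $\mathcal X$ is denoted by $\mathcal X_+$.

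**Proposition 1** *Let $\mathcal X$ be a domain and $\gamma\ge1$. There is a risk measure $\varrho:\mathcal X_+\to\mathbb R$, law-invariant or not, such that*
$$\varrho(X+Y)\le2^{\gamma-1}\left[\varrho(X)+\varrho(Y)\right]\quad\text{for all }X,Y\in\mathcal X_+$$
*if and only if $\int_0^\infty\mathbb P(X>x)^\gamma dx<\infty$ for all $X\in\mathcal X_+$.*

The case $\gamma=1$ is Delbaen's conclusion. The integral diverges when the tail index of $X$ exceeds $\gamma$, so no constant factor is sufficient on $\mathcal X^{(HT)}$.

Let $(\Omega',\mathcal A',\mathbb P')$ be an auxiliary probability space, with expectation $\mathbb E'$. A *randomized coherent risk measure* on a domain $\mathcal X$ assigns to each $X\in\mathcal X$ a real random variable $R(X)$ on $\Omega'$. It is required that, for all $X,Y\in\mathcal X$, $\lambda\ge0$ and $m\in\mathbb R$, one has $\mathbb P'$-almost surely
$$R(\lambda X+m)=\lambda R(X)+m,\qquad R(X+Y)\le R(X)+R(Y),$$
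and $R(X)\le R(Y)$ whenever $X\le Y$ $\mathbb P$-almost surely. No continuity or moment condition is imposed.

We call $R$ *law-invariant* if the distribution of $R(X)$ depends only on that of $X$. We call it *jointly law-invariant* if, for every $d$, the distribution of $(R(X^1),\dots,R(X^d))$ depends only on that of $(X^1,\dots,X^d)$.

A *weight set* is a random nonempty compact convex subset $K$ of $\{a\in\ell^1\mid a_j\ge0,\ \sum_ja_j=1\}$. We put
$$\Phi_K(x):=\sup_{a\in K}\sum_{j\ge1}a_jx_j,\qquad c_j:=\max_{a\in K}a_j .$$
Here "random" means that $\Phi_K(x)$ is measurable for each finitely supported $x$. The notation is used when $x\ge0$ or $\Phi_K(|x|)<\infty$. Let $\xi_1,\xi_2,\dots$ be independent points of $\Omega$ with distribution $\mathbb P$, independent of $K$. The *sampling rule* with weight set $K$ is
$$R_K(X):=\Phi_K\big(X(\xi_1),X(\xi_2),\dots\big).\tag{1}$$

Finally, let $\mathcal X^\circ:=\{X\mid |X|^s\in\mathcal X\text{ for some }s>1\}$. This subset of $\mathcal X$ contains the bounded losses. It equals $\mathcal X$ when $\mathcal X$ is $\mathcal X^{(HT)}$ or the space $L^0$ of all random variables.

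**Theorem 1** *Let $R$ be a randomized coherent risk measure on a domain $\mathcal X\not\subset L^1$. Assume that $\mathcal X\supset L^p$ for some $p\in(0,1)$, or that $R$ is law-invariant.*

*i) There are a weight set $K$ and random points $\tau_1,\tau_2,\dots$ of $\Omega$ such that*
$$\mathbb P'(\tau_j\in N,\ c_j>0)=0\quad\text{for all $j$ and all $\mathbb P$-null sets }N,\tag{2}$$
*and, for each $X\in\mathcal X^\circ$,*
$$R(X)=\sup_{a\in K}\sum_{j\ge1}a_jX(\tau_j)\quad\text{almost surely.}\tag{3}$$

*ii) If $R$ is law-invariant, then $R(X)$ has the distribution of $R_K(X)$ for each $X\in\mathcal X^\circ$. If $R$ is jointly law-invariant, then $R$ and $R_K$ have the same finite-dimensional distributions on $\mathcal X^\circ$.*

For the class of all heavy-tailed losses, this yields a complete list.

**Theorem 2** *The jointly law-invariant randomized coherent risk measures on $\mathcal X^{(HT)}$ are, up to equality of finite-dimensional distributions, exactly the sampling rules (1) such that*
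$$\sum_{j\ge1}c_j^{\,p}<\infty\quad\text{almost surely, for all }p>0.\tag{4}$$
*Those on $L^0$ are exactly the sampling rules for which, almost surely, only finitely many $c_j$ are nonzero. In both cases, a randomized coherent risk measure that is merely law-invariant has the one-dimensional distributions of such a rule.*

**Comments on the classification**

1) Fix $1\le k\le n$, and let $K$ consist of the weights with $a_j\le1/k$ for $j\le n$ and $a_j=0$ for $j>n$. The resulting rule $\widehat R_{n,k}$ is the mean of the $k$ largest of $n$ simulated losses. This is the empirical Tail-Value-at-Risk.

2) Infinite samples do occur. Let $(w_j)$ be the stick-breaking weights of a Dirichlet process (Sethuraman [18]), and let $K$ be defined by $a_j\le w_j/(1-\beta)$. Then $R_K$ is the Tail-Value-at-Risk under a Dirichlet random probability centered at $\mathbb P$. Since $\mathbb E'w_j^p$ decreases geometrically, (4) holds. This rule is finite on $\mathcal X^{(HT)}$ but not on $L^0$.

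3) The definition lets $R(X)$ depend on $X$ in any way. Nevertheless, the scenarios and the set of weights in (3) do not depend on $X$.

4) Non-integrability is what forces this structure. On a domain included in $L^1$, the non-random measure $\mathrm{TVaR}_\beta$ is available. It is not of the form (3), since (3) gives a capital close to 1 to the indicator of any set containing sufficiently many of the first scenarios, however small its probability.

## 3 Asymptotic properties

A single family of sampling rules is finite for all losses, exactly coherent, and tail-equivalent in probability to the Tail-Value-at-Risk for every tail index below 1. The last property is a standard law of large numbers, recorded here for completeness.

**Proposition 2** *Let $n=n(\beta)$ satisfy $n(1-\beta)\to\infty$ as $\beta\to1$, and let $k=\lceil n(1-\beta)\rceil$. If $X$ is heavy-tailed with tail index $\gamma<1$, then $\widehat R_{n,k}(X)/\mathrm{TVaR}_\beta(X)\to1$ in probability.*

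For a tail index above 1, no law-invariant rule can make the randomness negligible.

**Proposition 3** *Let $Y\ge0$ be heavy-tailed with tail index $\gamma>1$. There is $c>0$, depending only on the distribution of $Y$, such that every law-invariant randomized coherent risk measure on $\mathcal X^{(HT)}$ satisfies*
$$\mathbb P'(R(Y)>2x)\ge c\,\mathbb P'(R(Y)>x)\quad\text{for all }x>0 .$$

In particular, there are no such rules $R_n$ and constants $b_n>0$ with $R_n(Y)/b_n\to1$ in probability. The restriction $\gamma>1$ is needed: the mean of $n$ standard Pareto losses with tail index 1, divided by $\ln n$, tends to 1 in probability.

## 4 Optimal accuracy

A larger sample reduces the noise for moderate losses, but it increases the capital for very heavy-tailed ones. We measure the second effect by
$$T(R,Y):=\liminf_{x\to\infty}\frac{\mathbb P'(R(Y)>x)}{\mathbb P(Y>x)},$$
where, throughout this section, $Y\ge0$ is heavy-tailed with tail index $\gamma>1$. The maximum and the sum of $n$ independent copies of $Y$ have equivalent tails, so
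$$T(\widehat R_{n,k},Y)=nk^{-1/\gamma}.\tag{5}$$
The variance of a variable that is not square-integrable is taken to be infinite.

**Theorem 3** *Let $R$ be a law-invariant randomized coherent risk measure on $\mathcal X^{(HT)}$ and let $G$ be a standard Gaussian loss. Then*
$$\operatorname{Var}R(G)\ge T(R,Y)^{-\gamma/(\gamma-1)},$$
*with equality for every sample mean $\widehat R_{n,n}$. Moreover, if $\mathbb P(Y\le x)=\exp(-x^{-1/\gamma})$, then $R(Y)\ge_{st}V^{1-\gamma}Y$ for some $V>0$ independent of $Y$ whose mean is at most $\operatorname{Var}R(G)$.*

The second statement shows that the whole distribution of the capital moves to infinity as the noise vanishes. It is a quantitative form of Delbaen's theorem for law-invariant rules.

We now fix $\beta\in(0,1)$ and consider rules approximating $\mathrm{TVaR}_\beta$. Define the *effective sample size*
$$N(R):=\left[(1-\beta)\,T(R,Y)^\gamma\right]^{1/(\gamma-1)}.$$
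By (5), $N(\widehat R_{n,k})\sim n$ when $k=\lceil n(1-\beta)\rceil$.

**Theorem 4** *Let $R_n$ be law-invariant randomized coherent risk measures on $\mathcal X^{(HT)}$ with $N(R_n)<\infty$. Assume that $R_n(X)\to\mathrm{TVaR}_\beta(X)$ in probability for all $X\in L^2$. Then, for each $X\in L^2$ with a continuous and strictly increasing quantile function,*
$$\liminf_{n\to\infty}N(R_n)\operatorname{Var}R_n(X)\ \ge\ \frac{\operatorname{Var}\big((X-Q_X(\beta))_+\big)}{(1-\beta)^2}.$$
*For $R_n=\widehat R_{n,\lceil n(1-\beta)\rceil}$, the limit exists and equals the right-hand side.*

The bound holds at each individual $X$, although the competing rules may use the distribution of $X$. The same rule attains it for all these $X$ and all $\gamma>1$.

## Conclusion

Finiteness on all heavy-tailed losses and exact coherence are compatible only for a random capital. Under law invariance, this capital is distributed as the output of an i.i.d. sampling rule. The randomness can be made asymptotically negligible for tail indices below 1, but not above 1. At a fixed level and for a given effective sample size, the empirical Tail-Value-at-Risk has the smallest asymptotic variance. We have not classified randomized rules on domains included in $L^1$, nor extended Theorem 4 to levels tending to 1.

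## 5 Proofs

Up to an isomorphism, $\Omega=\{0,1\}^{\mathbb N}$ with the fair-coin measure. A *cell* of level $n$ is a set obtained by fixing the first $n$ coordinates, and $C_n(x)$ is the cell of level $n$ containing $x$. Let $\mathcal D$ be the space of functions of finitely many coordinates. Let $\Pi_n$ be the group of permutations of $\{0,1\}^n$, acting on the first $n$ coordinates. Its elements preserve $\mathbb P$.

### 5.1 Preliminary results

The first two lemmas are stated under the assumptions of Theorem 1.

**Lemma 1** *There is a non-integrable $X_0\in\mathcal X_+$ such that*
$$b(M):=\sup\{\mathbb P'(R(V)>M)\mid V\ge0,\ V\le_{st}X_0\}\to0\quad\text{as }M\to\infty.$$
*Moreover, for each $\eta>0$,*
$$\lim_{t\to0}\ \sup_{\mathbb P(A)\le t}\mathbb P'(R(\mathbf 1_A)>\eta)=0.\tag{6}$$

**Proof –** If $R$ is law-invariant, take any non-integrable $X_0\in\mathcal X_+$. Writing $V=Q_V(U)$ with $U$ uniform, we have $V\le Q_{X_0}(U)$. Hence $b(M)\le\mathbb P'(R(X_0)>M)\to0$.

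If $\mathcal X\supset L^p$ with $p<1$, take a nonnegative $X_0\in L^p\setminus L^1$. Should $b$ not tend to 0, there would be $\delta>0$ and nonnegative $V_k\le_{st}X_0$ with $\mathbb P'(R(V_k)>4^k)\ge\delta$. The variable $W=\sum_k2^{-k}V_k$ is in $L^p$, and $\mathbb P'(R(W)>2^k)\ge\delta$ for all $k$. This contradicts the finiteness of $R(W)$.

Finally, $X_0$ is unbounded, and $L\mathbf 1_A\le_{st}X_0$ as soon as $\mathbb P(A)\le\mathbb P(X_0\ge L)$. For such sets $\mathbb P'(R(\mathbf 1_A)>\eta)\le b(\eta L)$, which gives (6). ■

**Lemma 2** *There is a version of $R$ on $\mathcal D$ such that, almost surely,*
$$R(X)=\max_{\mu\in\mathcal M}\int X\,d\mu\quad\text{for all }X\in\mathcal D,$$
*where $\mathcal M=\mathcal M(\omega')$ is a weakly compact convex set of probability measures on $\Omega$ with the following property: for each $\delta>0$ there is a finite set $F$ such that $\mu(F)\ge1-\delta$ for all $\mu\in\mathcal M$.*

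**Proof –** Outside one null set, the axioms hold simultaneously for all rational-valued elements of $\mathcal D$ and all rational constants. They make $R$ 1-Lipschitz for the supremum norm. It thus extends to a coherent functional on $C(\Omega)$, whose restriction to $\mathcal D$ is a version of $R$. The Hahn–Banach and Riesz theorems provide $\mathcal M$.

Fix $\delta\in(0,1)$ and let $B$ be the set of $\omega'$ for which no finite $F$ is suitable. It suffices to show that $B$ is negligible.

*A spread-out measure.* Let $\omega'\in B$ and $k\ge1$. Starting from $F_0=\emptyset$, choose successively $\mu_1,\dots,\mu_k\in\mathcal M$ with $\mu_i(F_{i-1})<1-\delta$, where $F_i$ is the union of $F_{i-1}$ and the atoms of $\mu_i$ of mass at least $1/k$. Let $\nu_i$ be the restriction of $\mu_i$ to the complement of $F_{i-1}$, and let $\nu=k^{-1}\sum_i\nu_i$. For a given point $x$, at most one index satisfies $\nu_i(\{x\})\ge1/k$. Therefore
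$$\delta<\nu(\Omega)\le1,\qquad\max_x\nu(\{x\})\le2/k .$$
Since $\nu\le k^{-1}\sum_i\mu_i$ and $\mathcal M$ is convex, $R(X)\ge\int X\,d\nu$ for all nonnegative $X\in\mathcal D$. By compactness of $\Omega$, the largest $\nu$-mass of a cell of level $n$ decreases to $\max_x\nu(\{x\})$.

*Testing it on permuted losses.* Let $M>0$. Since $X_0$ is not integrable, a dyadic approximation of $Q_{X_0}$ from below gives a nonnegative $V\in\mathcal D$ with $V\le_{st}X_0$ and $\delta\,\mathbb EV>M$. Let $p_n(\omega')$ be the proportion of $\pi\in\Pi_n$ such that $R(V\circ\pi)>M$. By Lemma 1, $\mathbb E'p_n\le b(M)$.

Take $n$ so large that $V$ is constant on the cells of level $n$, and take $\pi$ uniform in $\Pi_n$. The values of $V\circ\pi$ on these cells are distributed as $V$ and have nonpositive covariances. Hence $\int V\circ\pi\,d\nu$ has mean $\nu(\Omega)\mathbb EV$ and variance at most $\max_C\nu(C)\operatorname{Var}V$. For $\omega'\in B$, Chebyshev's inequality gives
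$$\liminf_{n\to\infty}p_n(\omega')\ge1-\frac{2\operatorname{Var}V}{k(\delta\,\mathbb EV-M)^2}.$$
As $k$ is arbitrary, $B\subset\{p_n\to1\}$. This event has probability at most $b(M)$ by Fatou's lemma. Letting $M\to\infty$ ends the proof. ■

In the next lemma, the subscript $K$ on $\mathbb P$, $\mathbb E$ and $\operatorname{Var}$ indicates conditioning on $K$, and $X_j:=X(\xi_j)$.

**Lemma 3** *Let $R_K$ be a sampling rule satisfying (4).*

*i) If $Y\ge0$ is heavy-tailed with tail index $\gamma$, then $T(R_K,Y)\ge\mathbb E'\sum_jc_j^{1/\gamma}$.*

*ii) Let $X\in L^2$. Let $f_j(x)$ be the value of $\Phi_K(X_1,X_2,\dots)$ when $X_j$ is replaced by $x$, and let $h_j(x)=\mathbb E_Kf_j(x)$. These functions are convex, nondecreasing and $c_j$-Lipschitz, and*
$$\sum_j\operatorname{Var}_Kh_j(X_j)\le\operatorname{Var}_KR_K(X)<\infty.\tag{7}$$
*Almost surely, the supremum defining $R_K(X)$ is attained, and for every maximizer $a$, the number $a_j$ is a subgradient of $f_j$ at $X_j$.*

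**Proof –** For $Y\ge0$,
$$\sup_jc_jY_j\le R_K(Y)\le\sum_jc_jY_j.\tag{8}$$
By regular variation, $\mathbb P_K(\max_{j\le J}c_jY_j>x)/\mathbb P(Y>x)\to\sum_{j\le J}c_j^{1/\gamma}$. Fatou's lemma and $J\to\infty$ give i).

For ii), $\sum_jc_j|X_j|$ is conditionally square-integrable because $\sum_jc_j<\infty$. So is $R_K(X)$, and $a\mapsto\sum_ja_jX_j$ is almost surely continuous on the compact set $K$. Each $f_j$ is a supremum of affine functions with slopes in $[0,c_j]$, and a maximizer provides one that touches $f_j$ at $X_j$. Finally, the centered variables $h_j(X_j)$ are the projections of $R_K(X)$ on mutually orthogonal subspaces. This gives (7), as in Hájek [10]. ■

We shall also use Hölder's inequality in the following form: for $\alpha\in(0,1)$ and $d_j\ge0$,
$$\Big(\sum_jd_j\Big)^{2-\alpha}\le\Big(\sum_jd_j^\alpha\Big)\Big(\sum_jd_j^2\Big)^{1-\alpha}.\tag{9}$$
It remains true with $\mathbb E'\sum_j$ in place of each sum.

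### 5.2 Proofs of main results

**Proof of Proposition 1 –** Assume the integrability condition and take the distortion risk measure $\varrho(X)=\int_0^\infty\mathbb P(X>x)^\gamma dx$ (see Wang [19]). For $\gamma=1$ it is the mean. For $\gamma>1$,
$$\varrho(X)=\gamma(\gamma-1)\int_0^1s^{\gamma-2}I_X(s)\,ds,\qquad I_X(s):=\int_0^{1-s}Q_X(u)\,du=\min_{\mathbb P(B)\ge1-s}\mathbb E(X\mathbf 1_B).$$
Intersecting two events gives $I_{X+Y}(s)\le I_X(s/2)+I_Y(s/2)$, an inequality of the type used by Embrechts *et al.* [8]. A change of variable then produces the factor $2^{\gamma-1}$.

Conversely, let $\varrho$ be as in the statement. For a simple variable $V\ge0$, choose an event $A$ of probability $1/2$ independent of $V$. One of $V\mathbf 1_A$ and $V\mathbf 1_{A^c}$, say $V'$, satisfies
$$\varrho(V')\ge2^{-\gamma}\varrho(V),\qquad\mathbb P(V'>x)=\mathbb P(V>x)/2\quad(x\ge0).$$
We call $V'$ a half of $V$.

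Suppose that the integral diverges for some $X\in\mathcal X_+$. Put $q_0=0$ and $q_j=Q_X(1-2^{-j})$ for $j\ge1$. Then $\sum_j2^{-j\gamma}(q_{j+1}-q_j)=\infty$. Start from $V_J=0$ and, for $j=J-1,\dots,0$, let $V_j$ be a half of $V_{j+1}+q_{j+1}-q_j$. The variable $V_0$ is distributed as $q_I$, where $\mathbb P(I\ge j)=2^{-j}$ for $j\le J$ and $I\le J$. Hence $V_0\le_{st}X$, and translation invariance gives
$$\varrho(V_0)\ge\sum_{j<J}2^{-(j+1)\gamma}(q_{j+1}-q_j).$$
So, for each $k\ge1$, some simple nonnegative $V\le_{st}X$ has $\varrho(V)\ge k2^{k\gamma}$. Halving it $k$ times gives $W_k$ with $\varrho(W_k)\ge k$ and $\mathbb P(W_k>x)\le2^{-k}\mathbb P(X>x)$. Then $W=\sup_kW_k\le_{st}X$ belongs to $\mathcal X_+$ and $\varrho(W)\ge k$ for all $k$, a contradiction. ■

**Proof of Theorem 1 –** *Step 1: the scenarios.* With the version given by Lemma 2, put
$$S_k:=\{x\in\Omega\mid R(\mathbf 1_{C_n(x)})\ge1/k\text{ for all }n\}.$$
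If $F$ is a finite set associated with some $\delta<1/k$, every $x\notin F$ lies in a cell disjoint from $F$, and hence $S_k\subset F$. By compactness, $S_k$ meets a given cell if and only if this cell contains, at every finer level, a cell $C$ with $R(\mathbf 1_C)\ge1/k$. This is a measurable condition, so the finite set $S_k$ can be listed measurably in lexicographic order.

Let $\tau_1,\tau_2,\dots$ list $S_1$, then $S_2\setminus S_1$, and so on. If the list is finite, complete it with the unused terms of a fixed sequence of distinct points. By Lemma 2, each $\mu\in\mathcal M$ is purely atomic, and its atoms belong to $\bigcup_kS_k$. Let
$$K:=\big\{(\mu(\{\tau_j\}))_{j\ge1}\ \big|\ \mu\in\mathcal M\big\}.$$
The same lemma shows that
$$\lim_{J\to\infty}\ \sup_{a\in K}\sum_{j>J}a_j=0,\tag{10}$$
and that $\mu(C_n(\tau_j))\to\mu(\{\tau_j\})$ uniformly on $\mathcal M$. Thus $K$ is the image of $\mathcal M$ under a continuous affine map into $\ell^1$. For finitely supported $x$, the variable $\Phi_K(x)=\lim_nR(\sum_jx_j\mathbf 1_{C_n(\tau_j)})$ is measurable. So $K$ is a weight set, and (3) holds on $\mathcal D$.

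For a finite union $A$ of cells, $c_j\mathbf 1_A(\tau_j)\le R(\mathbf 1_A)$. An open set $O$ is an increasing union of such sets, so
$$\mathbb P'(\tau_j\in O,\ c_j>\eta)\le\sup_{\mathbb P(A)\le\mathbb P(O)}\mathbb P'(R(\mathbf 1_A)>\eta).$$
Outer regularity of $\mathbb P$ and (6) now give (2).

*Step 2: extension to $\mathcal X^\circ$.* Denote the right-hand side of (3) by $\widetilde R(X)$. If $|X|\le L$, take $X^{(n)}\in\mathcal D$ bounded by $L$ and converging to $X$ almost surely. By (2) and (10), $\widetilde R(X^{(n)})\to\widetilde R(X)$ almost surely. Moreover,
$$|R(X^{(n)})-R(X)|\le R(|X^{(n)}-X|)\le\eta+2L\,R\big(\mathbf 1_{\{|X^{(n)}-X|>\eta\}}\big),$$
so $R(X^{(n)})\to R(X)$ in probability by (6). This proves (3) for bounded losses.

Now let $|X|^s\in\mathcal X$ with $s>1$. Then
$$\widetilde R(|X|^s)=\sup_{L\in\mathbb N}\widetilde R(|X|^s\wedge L)\le R(|X|^s)<\infty.\tag{11}$$
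The truncation $X^{[L]}=(-L)\vee(X\wedge L)$ satisfies $|X-X^{[L]}|\le L^{1-s}|X|^s$. Hence $R(X^{[L]})\to R(X)$ and $\widetilde R(X^{[L]})\to\widetilde R(X)$ almost surely, and i) follows.

*Step 3: law invariance.* Let $\mathbf X=(X^1,\dots,X^d)\in\mathcal D^d$, with $d=1$ if $R$ is only law-invariant. Let $\pi_n$ be uniform in $\Pi_n$ and independent of $R$. Then $(R(X^i))_i$ has the same distribution as
$$\big(R(X^i\circ\pi_n)\big)_i=\Big(\Phi_K\big(X^i(\pi_n\tau_1),X^i(\pi_n\tau_2),\dots\big)\Big)_i .\tag{12}$$

Fix $\omega'$ and $J$. For large $n$, the points $\tau_1,\dots,\tau_J$ lie in distinct cells of level $n$. Their images under $\pi_n$ lie in $J$ cells drawn uniformly without replacement. So $(\mathbf X(\pi_n\tau_j))_{j\le J}$ converges in distribution to $J$ independent copies of $\mathbf X$. By (10), the indices $j>J$ contribute uniformly little when $J$ is large. The conditional distribution of (12) given $\omega'$ therefore converges to that of $(R_K(X^i))_i$. Integrating over $\omega'$ proves ii) on $\mathcal D$.

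The points $\xi_j$ satisfy (2), so the two approximations of Step 2 apply to $R_K$. The analogue of (11) holds in the stochastic order, since $R_K(|X|^s\wedge L)$ is distributed as $R(|X|^s\wedge L)$. Equality in distribution passes to limits in probability, which proves ii). ■

**Proof of Theorem 2 –** Assume (4) and let $X\in L^p$ with $p\le1$. Then
$$\mathbb E_K\Big(\sum_jc_j|X_j|\Big)^p\le\mathbb E|X|^p\sum_jc_j^p<\infty.$$
Thus $R_K$ is finite on $\mathcal X^{(HT)}$. It is coherent and jointly law-invariant by its form. If only finitely many $c_j$ are nonzero, it is finite on $L^0$.

Conversely, by Theorem 1 it remains only to identify the weight sets for which $R_K$ is finite. If $\mathbb P(Y\le x)=\exp(-x^{-p})$, then
$$\mathbb P_K\Big(\sup_jc_jY_j\le x\Big)=\exp\Big(-x^{-p}\sum_jc_j^p\Big).\tag{13}$$
In view of the first inequality in (8), finiteness of $R_K(Y)$ forces (4).

Now suppose that, on an event $E$ of positive probability, infinitely many $c_j$ are positive. Denote them by $c_{j_1},c_{j_2},\dots$. Choose constants $\varepsilon_i\downarrow0$ with $\mathbb P'(E\cap\{c_{j_i}<\varepsilon_i\})\le2^{-i}$, and a finite variable $Y\ge0$ with $\mathbb P(Y\ge i/\varepsilon_i)\ge1/i$ for all $i$. By the two Borel–Cantelli lemmas, almost surely on $E$ we have $c_{j_i}\ge\varepsilon_i$ eventually and $Y_{j_i}\ge i/\varepsilon_i$ infinitely often. Hence $R_K(Y)=\infty$ on $E$, and $R_K$ is not finite on $L^0$. ■

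**Proof of Proposition 2 –** Put $q=Q_X(\beta)$. The formula of Rockafellar and Uryasev [17] gives
$$\frac{\widehat R_{n,k}(X)}q=\min_{t\in\mathbb R}g_\beta(t),\qquad g_\beta(t):=t+\frac1k\sum_{j\le n}(X_j/q-t)_+ .$$
Fix $t>0$ and $p\in(1,2]$ with $p\gamma<1$. Karamata's theorem (see Bingham *et al.* [4]) yields
$$\mathbb E'g_\beta(t)\to g(t):=t+\frac{\gamma\,t^{1-1/\gamma}}{1-\gamma},\qquad\mathbb E(X/q-t)_+^p=O(1-\beta).$$
For independent centered variables, $\mathbb E|\sum_jZ_j|^p\le2\sum_j\mathbb E|Z_j|^p$ (von Bahr and Esseen [3]). The centered moment of order $p$ of $g_\beta(t)$ is thus $O(k^{1-p})$, and $g_\beta(t)\to g(t)$ in probability.

The functions $g_\beta$ are convex and $g$ has its unique minimum at $t=1$. Hence $\min g_\beta\to1/(1-\gamma)$ in probability. By Karamata's theorem, $\mathrm{TVaR}_\beta(X)/q$ has the same limit. ■

**Proof of Proposition 3 –** By Theorem 2 we may take $R=R_K$. Since $\gamma>1$, Karamata's theorem provides $C\ge1$ such that $\mathbb E(Y\wedge y)\le Cy\,\mathbb P(Y>y)$ for all $y>0$. Let $\lambda=\sum_j\mathbb P_K(c_jY_j>2x)$. By (8) and Markov's inequality,
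$$\mathbb P_K(R_K(Y)>x)\le\frac1x\sum_j\mathbb E_K\big((c_jY_j)\wedge2x\big)\le2C\lambda,$$
whereas
$$\mathbb P_K(R_K(Y)>2x)\ge1-e^{-\lambda}\ge(\lambda\wedge1)/2 .$$
The first probability is also at most 1, hence at most $2C(\lambda\wedge1)$. Taking expectations gives the result with $c=1/(4C)$. ■

**Proof of Theorem 3 –** Take $R=R_K$, put $\alpha=1/\gamma$, and apply Lemma 3 with $X=G$. The convex function $f_j$ does not depend on $G_j$, so it is almost surely differentiable at $G_j$. The sequence $(f_j'(G_j))_j$ is then a maximizer in $K$, and its sum is 1. Therefore the numbers
$$d_j:=\mathbb E_Kf_j'(G_j)=\mathbb E_Kh_j'(G_j)$$
satisfy $0\le d_j\le c_j$ and $\sum_jd_j=1$.

Gaussian integration by parts gives $d_j=\mathbb E_K(G_jh_j(G_j))$, so $d_j^2\le\operatorname{Var}_Kh_j(G_j)$. With $V:=\operatorname{Var}_KR_K(G)$, inequality (7) yields $\sum_jd_j^2\le V$. In particular $V>0$, and $\mathbb E'V\le\operatorname{Var}R(G)$.

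The integrated form of (9) and Lemma 3 i) give
$$1\le T(R,Y)\,(\operatorname{Var}R(G))^{1-\alpha},$$
which is the first claim. By (5), equality holds for $\widehat R_{n,n}$.

For fixed $K$, (9) gives $(\sum_jc_j^\alpha)^\gamma\ge V^{1-\gamma}$. The last claim follows from (8) and from (13) with $p=\alpha$. ■

**Proof of Theorem 4 –** We represent $R_n$ by a sampling rule $R_K$, omitting the dependence of $K$ on $n$. Let $\alpha=1/\gamma$, $\beta<\beta_1<\beta_2<1$, $q=Q_X(\beta)$ and $q_i=Q_X(\beta_i)$. Put
$$W=(q_1,q_2],\qquad\eta=q_1-q,\qquad\widetilde X=X-\eta\mathbf 1_W(X),\qquad v=\operatorname{Var}\big((X-q_2)_+\big)>0 .$$
With the notation of Lemma 3, and with primes denoting right derivatives, let $d_j:=h_j'(q_2)=\mathbb E_Kf_j'(q_2)\in[0,c_j]$.

*The sum of the $d_j^2$.* The function $x\mapsto h_j(x)-d_j(x-q_2)_+$ is nondecreasing. Two nondecreasing functions of $X_j$ have a nonnegative covariance, so $\operatorname{Var}_Kh_j(X_j)\ge vd_j^2$. By (7),
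$$v\,\mathbb E'\sum_jd_j^2\le\operatorname{Var}R_n(X).\tag{14}$$

*The sum of the $d_j$.* If $a$ is a maximizer for $R_K(X)$, then $a_j\le f_j'(q_2)$ whenever $X_j\le q_2$. Consequently,
$$R_K(X)-R_K(\widetilde X)\le\eta\sum_ja_j\mathbf 1_W(X_j)\le\eta\sum_jf_j'(q_2)\mathbf 1_W(X_j).$$
Since $f_j$ is independent of $X_j$, the right-hand side has expectation $\eta(\beta_2-\beta_1)\,\mathbb E'\sum_jd_j$. The left-hand side lies in $[0,\eta]$. It converges in probability to
$$\mathrm{TVaR}_\beta(X)-\mathrm{TVaR}_\beta(\widetilde X)=\frac{\eta(\beta_2-\beta_1)}{1-\beta},$$
the equality being due to the fact that $\{\widetilde X>q\}=\{X>q\}$ has probability $1-\beta$. Hence
$$\liminf_{n\to\infty}\mathbb E'\sum_jd_j\ge\frac1{1-\beta}.\tag{15}$$

*The lower bound.* Combining the integrated form of (9), Lemma 3 i), (14) and (15), we obtain
$$\liminf_{n\to\infty}T(R_n,Y)^{1/(1-\alpha)}\operatorname{Var}R_n(X)\ge v\,(1-\beta)^{-(2-\alpha)/(1-\alpha)}.$$
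Since $N(R_n)=(1-\beta)^{\alpha/(1-\alpha)}T(R_n,Y)^{1/(1-\alpha)}$, this reads
$$\liminf_{n\to\infty}N(R_n)\operatorname{Var}R_n(X)\ge\frac v{(1-\beta)^2}.$$
It remains to let $\beta_2\downarrow\beta$.

*The empirical rule.* Let $k=\lceil n(1-\beta)\rceil$. The rules $\widehat R_{n,k}$ satisfy the assumptions, because the empirical quantile function of an integrable loss converges almost surely in $L^1(0,1)$.

For large $n$, let $\widehat q$ be the $k$-th largest of $X_2,\dots,X_n$. Then $\widehat R_{n,k}(X)$ is the sum of $(X_1-\widehat q)_+/k$ and a function of $X_2,\dots,X_n$. The Efron–Stein inequality [7] bounds the variance of a symmetric function of $n$ i.i.d. variables by $n$ times its expected conditional variance given all of them but one. Thus
$$\operatorname{Var}\widehat R_{n,k}(X)\le\frac n{k^2}\,\mathbb E'w(\widehat q),\qquad w(t):=\operatorname{Var}\big((X-t)_+\big).$$
The function $w$ is continuous and bounded by $\operatorname{Var}X$, and $\widehat q\to q$ in probability. Therefore
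$$\limsup_{n\to\infty}n\operatorname{Var}\widehat R_{n,k}(X)\le\frac{w(q)}{(1-\beta)^2}.$$
As $N(\widehat R_{n,k})\sim n$, this matches the lower bound. ■
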